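# Tight Approximation Ratios for Parallel-Machine Scheduling with Release Times and Submodular Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the problem $P|r_j, reject|C_{\max}+\pi(R)$, in which $n$ jobs with release times are either processed on $m$ identical machines or rejected. The cost is the makespan plus a nonnegative submodular penalty of the rejected set, given by a value oracle. Wang and Liu obtained a 2-approximation algorithm. We give a deterministic $4/3$-approximation algorithm whose running time is $2^{O(m)}$ times a polynomial, and hence polynomial for $m=O(\log n)$. For every fixed $m$, any smaller constant ratio requires exponentially many oracle queries. For arbitrary $m$, we give a deterministic polynomial-time algorithm with ratio $2-\Omega(\min\{1,\sqrt{(\log n)/m}\})$. When $n\ge 2m$, the order of this improvement over 2 is best possible with polynomially many queries. The lower bounds hold even for randomized algorithms and monotone penalties.

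**Keywords:** parallel-machine scheduling; submodular rejection penalty; approximation algorithm; Lovász extension; oracle lower bound

## 1. Introduction

Scheduling with rejection allows a planner to decline jobs at a price. Bartal et al. [1] introduced the model for identical machines with additive penalties and gave a polynomial-time approximation scheme (PTAS). Release times were added by Zhang et al. [2] for one machine and by Zhang and Lu [3] for parallel machines, and the latter problem also has a PTAS [4]. Hoogeveen et al. [5] treated preemptive schedules on unrelated machines by rounding a linear program at a random threshold.

A set function $\pi$ is submodular if $\pi(X)+\pi(Y)\ge\pi(X\cup Y)+\pi(X\cap Y)$ for all $X,Y$. Such penalties model economies of scale in rejection. Liu and Li gave a 2-approximation algorithm for one machine with release times [6], and a $(2-1/m)$-approximation algorithm for parallel machines without release times [7]. Wang and Liu [8] obtained the ratio 2 for parallel machines with release times, as did Zheng et al. [9]. To our knowledge, these are the best known ratios. Wang and Liu asked whether a PTAS or a better ratio is possible.

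The problem $P|r_j, reject|C_{\max}+\pi(R)$ is as follows. We are given jobs $J=\{1,\dots,n\}$ and $m\le n$ identical machines. Job $j$ has a rational processing time $p_j\ge0$ and a rational release time $r_j\ge0$. The penalty $\pi:2^J\to\mathbb{Q}_{\ge0}$ is submodular, satisfies $\pi(\emptyset)=0$, and need not be monotone. It is accessed through a value oracle. We must choose a rejected set $R$ and schedule $J\setminus R$ without preemption, so as to minimize the makespan plus $\pi(R)$. Throughout, "poly" denotes a polynomial in the input size, which includes the encoding length of the values of $\pi$.

We answer the question of [8] with three results.

1. The ratio $4/3$ is achievable in time $2^{O(m)}\,\mathrm{poly}$ (Theorem 1).
2. For every integer $1\le L\le m$, the ratio $2-\frac1{144}\sqrt{L/m}$ is achievable in time $2^{O(L)}\,\mathrm{poly}$ (Theorem 2).
3. For fixed $m$, a constant ratio below $4/3$ needs $2^{\Omega(n)}$ queries, so there is no PTAS. For $n\ge2m$ and $\max\{1,\log_2m\}\le L\le m$, no algorithm with $2^L$ queries has ratio below $2-46\sqrt{L/m}$ (Theorem 3).

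Thus the optimal polynomial-time ratio is $4/3$ for $m=O(\log n)$, and it tends to 2 when $m/\log n\to\infty$ and $n\ge2m$. Our ratios also improve those of [6] and, for every $m\ge2$, those of [7]. Unlike the algorithm of [8], ours use the ellipsoid method, and we have not optimized the constants in their running times.

Our rounding applies a truncated random threshold, as in [5], to the Lovász extension [10]. The difficulty lies in the long jobs, which cannot be treated fractionally and would take $n^{\Theta(m)}$ time to enumerate. We locate them by branching on dual multipliers, and we use the slack they create to absorb all rounding losses. For the second and third results we build on Svitkina and Fleischer [11]. The hidden-set functions in our lower bounds are theirs, as is the idea of exploiting a set that has an unusually large overlap with the optimum.

Section 2 collects notation and key lemmas. Section 3 presents the two algorithms and the lower bounds, and Section 4 concludes.

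## 2. Terminologies and Key Lemmas

Fix an optimal solution with accepted set $A^*$, start times $s_j^*$, makespan $C^*$ and penalty $\pi^*$. Put $Z^*=C^*+\pi^*$. Our algorithms always include the solution that rejects every job among their candidates, so we assume $A^*\ne\emptyset$.

Write $p(X)=\sum_{j\in X}p_j$ and $f(A)=\pi(J\setminus A)$. The function $f$ is nonnegative and submodular. Since $\pi\ge0$, we also have $\pi(X\cup Y)\le\pi(X)+\pi(Y)$.

For $x\in[0,1]^J$, let $A_\theta(x)=\{j:x_j\ge\theta\}$. The Lovász extension of a set function $g$ is
$$\hat g(x)=\int_0^1 g(A_\theta(x))\,d\theta .$$
In particular, $\hat g(\mathbf 1_A)=g(A)$. We use the following standard facts.

**Lemma 1** ([10,12,13]). *Let $g$ be submodular and given by a value oracle.*

*(i) For any $X\subseteq Y$, the minimum of $g(A)$ over $X\subseteq A\subseteq Y$ can be found in polynomial time.*

*(ii) Consider minimizing $\hat g(x)$ plus a linear function, subject to $x\in[0,1]^J$ and explicit rational linear constraints, possibly with additional variables. If the optimum is finite, then an optimal solution and optimal Lagrange multipliers for the explicit constraints can be found in polynomial time.*

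For (ii), recall that $\hat g-g(\emptyset)$ is the maximum of the linear functions given by the greedy vectors of $g$, and that a maximizer is found by sorting $x$ [10]. So the program is a linear program with a polynomial separation oracle, and the ellipsoid method gives primal and dual optima [12, Chapter 6].

If job $j$ starts at time $a$, the amount of it processed after time $t$ is
$$w_j(a,t)=\min\{p_j,\max\{0,a+p_j-t\}\}.$$
This is nondecreasing and 1-Lipschitz in $a$. The optimal schedule satisfies
$$mt+\sum_{j\in A^*}w_j(s_j^*,t)\le mC^*\qquad(0\le t\le C^*).\tag{1}$$

A *plan* for a set $H$ of jobs with positive processing times is a feasible schedule $\sigma$ of $H$ alone. We denote its start times by $\sigma_j$ and its makespan by $C(\sigma)$, which is 0 if $H=\emptyset$. The next lemma inserts short jobs into a plan by Graham's list scheduling [14].

**Lemma 2.** *Let $\sigma$ be a plan for $H$, let $p\ge0$, and let $B\subseteq J\setminus H$ consist of jobs with $p_j\le p$. Put $\sigma_j=r_j$ for $j\in B$, and suppose that*
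$$mt+\sum_{j\in H\cup B}w_j(\sigma_j,t)\le m\Lambda\qquad\text{for }0\le t\le\max_{q\in B}r_q.\tag{2}$$
*In polynomial time we can schedule $H\cup B$ so that each $j\in H$ starts by $\sigma_j+p$, and each $q\in B$ starts by $\Lambda+\min\{p,r_q/2\}$.*

**Proof.** List $H$ by nondecreasing $\sigma_j$, followed by $B$. Make job $j$ available at time $\sigma_j$. Whenever a machine is free, start the first available unstarted job of the list, if there is one. Let $s_j$ be the resulting start times. Job $j$ *waits* during $[\sigma_j,s_j)$ and *runs* during $[s_j,s_j+p_j)$. Call a time *full* if $m$ jobs are running. Jobs wait only at full times.

We prove $s_j\le\sigma_j+p$ for $j\in H$ by induction along the list. Suppose that $j$ waits at time $\tau=\sigma_j+p$, and let $i$ be one of the $m$ jobs running at $\tau$. If $s_i\ge\sigma_j$, then $i$ was preferred to $j$. If $s_i<\sigma_j$, then $p_i>p$ and $\sigma_i<\sigma_j$. In both cases $i\in H$ and $i$ precedes $j$ in the list. By induction,
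$$\sigma_i+p+p_i\ge s_i+p_i>\sigma_j+p,$$
so $\sigma_i\le\sigma_j<\sigma_i+p_i$. Together with $j$, this gives $m+1$ jobs running at time $\sigma_j$ in the plan, a contradiction.

Now let $q\in B$, and let $t\ge0$ be minimal such that all of $[t,s_q)$ is full. Then $t\le r_q$. By minimality, every job with $\sigma_j<t$ starts before $t$. Hence the work of $j$ remaining at $t$ can exceed $w_j(\sigma_j,t)$ only if $j$ is running at $t$. The excess is at most $p$, because $p_j\le p$ for $j\in B$ and $s_j\le\sigma_j+p$ for $j\in H$. By (2), $m(s_q-t)\le m(\Lambda-t)+mp$, that is, $s_q\le\Lambda+p$.

For the other bound, let $F$ be the total length of the full times in $[0,t)$. Each job waits for at most $F$ time units before $t$, so its work remaining at $t$ is at most $w_j(\sigma_j,t-F)$. Applying (2) at $t-F$ gives $s_q\le\Lambda+F$. Applying (2) at 0 gives $F+(s_q-t)\le p(H\cup B)/m\le\Lambda$. Adding these inequalities yields $s_q\le\Lambda+t/2\le\Lambda+r_q/2$. $\square$

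The following bound is implicit in the analysis of [8].

**Lemma 3.** *A solution of cost at most $2C^*+\pi^*$ can be found in polynomial time.*

**Proof.** For each $u\in\{r_j+p_j:j\in J\}$, minimize $p(A)/m+f(A)$ over $A\subseteq\{j:r_j+p_j\le u\}$, and list schedule $A$. Each job waits for at most $p(A)/m$ time units, so the makespan is at most $u+p(A)/m$. For $u=\max_{j\in A^*}(r_j+p_j)\le C^*$, the cost is at most $u+p(A^*)/m+\pi^*\le2C^*+\pi^*$. $\square$

The last lemma of this section enforces a cardinality constraint. Svitkina and Fleischer [11] gave a randomized algorithm that meets half of the requirement in such a constraint. We need to meet all of it, with a loss that depends on $m$ rather than $n$.

**Lemma 4.** *Let $Y\subseteq J$ with $|Y|\le2m$, let $1\le L\le m$ be an integer, and put $\gamma=\sqrt{m/L}$. In time $2^{O(L)}\,\mathrm{poly}$ we can find $R\subseteq J$ with $|Y\setminus R|\le m$ such that $\pi(R)\le9\gamma\,\pi(R^\circ)$ for every $R^\circ\subseteq J$ with $|Y\setminus R^\circ|\le m$.*

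**Proof.** Fix such a set $R^\circ$. Put $k_0=m/\gamma^3=L/\gamma$ and $k_1=m/\gamma=\sqrt{mL}$, and define the nonincreasing function
$$c(k)=\frac1{\max\{k,k_0\}}+\frac2L\min\left\{(k/k_1)^{-2},(k/k_1)^{-1/2}\right\}.$$
Then
$$\sum_{k=1}^mc(k)\le\int_0^mc(k)\,dk\le1+3\ln\gamma+6\gamma.\tag{3}$$

Start with $R=\emptyset$. At any stage, put $Y'=Y\setminus R$ and $k=|Y'|-m$. We stop once $k\le0$. Note that $R^\circ$ contains at least $k$ elements of $Y'$.

*Claim.* If $k>k_0$, then without knowing $R^\circ$ we can list $2^{O(L)}\,\mathrm{poly}$ nonempty subsets $K\subseteq Y'$ with $|K|\le k$, one of which satisfies $|K\cap R^\circ|\ge1/c(k)$.

To prove the claim, arrange $Y'$ on a cycle. If $k\ge k_1$, list all arcs of $k$ consecutive elements. By averaging, one of them contains at least $k^2/(2m)\ge1/c(k)$ elements of $R^\circ$.

If $k<k_1$, put $z=k/k_1$ and $s=\min\{k,\lceil L\sqrt z\rceil\}$, so that $s\ge1/c(k)$. Mark $k$ elements of $R^\circ\cap Y'$. From each marked element, take the arc that ends just before the $s$-th next marked element. These $k$ arcs cover the cycle exactly $s$ times. Therefore some arc of $\lfloor s|Y'|/k\rfloor$ elements contains $s$ marked elements.

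Cut every arc of this length into blocks of $\lfloor k/s\rfloor\ge k/(2s)$ elements, the last block possibly being shorter. There are $\beta\le1+4ms^2/k^2$ blocks in each arc. For each arc, list all unions of between 1 and $s$ of its blocks. Each union has size at most $k$, and one of them contains $s$ marked elements.

If $s=1$, the list has polynomial size. If $s\ge2$, then $s\le2L\sqrt z$ and so $4ms/k^2\le8z^{-3/2}$. The number of unions for one arc is then at most
$$\binom{\beta+s}{s}\le\left(e\Big(2+\frac{4ms}{k^2}\Big)\right)^s\le\left(10e\,z^{-3/2}\right)^{2L\sqrt z}=2^{O(L)},$$
since $\sqrt z\ln(1/z)$ is bounded on $(0,1]$. This proves the claim.

For a given $K$, we can minimize $\pi(W)/|W\cap K|$ over the sets $W\subseteq J$ that meet $K$, as follows. Minimize $\hat\pi(x)$ subject to $\sum_{j\in K}x_j=1$. Each $W$ gives a feasible point $\mathbf 1_W/|W\cap K|$ of value $\pi(W)/|W\cap K|$. Conversely, $\int_0^1|A_\theta(x)\cap K|\,d\theta=1$, so some level set of $x$ has ratio at most $\hat\pi(x)$.

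While $k>k_0$, find the pair $(K,W)$ of smallest ratio over the list, and add $W$ to $R$. Put $d=|W\cap K|$. Then $1\le d\le k$, the value of $k$ drops by at least $d$, and the claim gives
$$\pi(W)\le d\,c(k)\,\pi(R^\circ)\le\pi(R^\circ)\sum_{i=k-d+1}^kc(i).$$

If we reach $0<k\le k_0$, enumerate the $k$-subsets $K$ of $Y'$. There are at most $(2em/k_0)^{k_0}=(2e\gamma^3)^{L/\gamma}=2^{O(L)}$ of them. Add to $R$ a set of minimum penalty among those containing some such $K$. Its penalty is at most $\pi(R^\circ)$, and the process ends.

By subadditivity and (3), $\pi(R)\le(2+3\ln\gamma+6\gamma)\pi(R^\circ)\le9\gamma\,\pi(R^\circ)$. $\square$

## 3. Approximation Algorithms

### 3.1. A 4/3-Approximation Algorithm

Index the jobs so that $p_1\ge\dots\ge p_n$, and put $h=24m$. A *guess* is a triple $(\ell,r,v)$ with
$$\ell\in\{0,\dots,n\},\qquad r\in\{r_j:j\in J\},\qquad v\in\{ip_j:0\le i\le h,\ j\in J\},$$
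such that the set of *short* jobs $S=\{j>\ell:r_j\le r\}$ satisfies
$$p_j\le\frac{v}{12m}\qquad(j\in S).\tag{4}$$
The number $v$ estimates the total processing time of the accepted jobs that are not short. Put $\delta_j=(p_j+v/h)/18$.

For each guess we explore a search tree. A *node* consists of a set $H\subseteq J\setminus S$ of at most $h$ jobs with positive processing times, and a label $a_j\in\{0,\dots,864\}$ for each $j\in H$. At a node, let $\sigma$ be a plan for $H$ of minimum makespan subject to
$$r_j\le\sigma_j\le r_j+a_j\delta_j\qquad(j\in H).\tag{5}$$
Put $U=J\setminus(S\cup H)$, and consider the following program in $T$ and $x\in[0,1]^J$, where $x_j$ is the accepted fraction of job $j$:

$$\min\ T+\hat f(x)\tag{P}$$
subject to
$$T\ge C(\sigma),\tag{6}$$
$$mt+\sum_{j\in H}w_j(\sigma_j,t)+\sum_{j\in S}w_j(r_j,t)x_j\le mT+\frac v6\qquad(0\le t\le r),\tag{7}$$
$$v+\sum_{j\in S}p_jx_j\le mT,\tag{8}$$
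$$x_j\le\frac14\qquad(j\in U).\tag{9}$$

The left side of (7) is piecewise linear in $t$. It therefore suffices to impose (7) at $0$, at $r$, and at the $O(n)$ breakpoints. The program is feasible and bounded.

**Algorithm 1.** For every guess, process the tree whose root is $H=\emptyset$. At each node, do the following.

1. Compute $\sigma$. If no plan satisfies (5), discard the node.
2. Compute an optimal solution $(x,T)$ of (P) and optimal multipliers $y_j\ge0$ for the constraints (9).
3. For each distinct set $A=A_\theta(x)$ with $\theta\in(1/4,1]$, reject $J\setminus A$. Schedule $A$ by Lemma 2, using $\sigma$ restricted to $H\cap A$ and $B=S\cap A$.
4. Sort $U$ by nonincreasing $y_j$. For each $1\le i\le h-|H|$, consider every $i$-element set $G$ of jobs with positive processing times among the first $\min\{4i,|U|\}$ jobs of $U$. For every labeling of $G$, create a child $H\cup G$ that keeps the existing labels on $H$.

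Return the cheapest solution found.

Step 3 is well defined, because (9) implies $A\subseteq S\cup H$.

**Lemma 5.** *Algorithm 1 runs in time $2^{O(m)}\,\mathrm{poly}$.*

**Proof.** There are polynomially many guesses. A node has at most $(16\cdot865)^i$ children that add $i$ jobs. An integer $k$ has at most $2^k$ compositions, so a tree has at most $(32\cdot865)^k$ nodes with $|H|=k$. As $k\le24m$, there are $2^{O(m)}$ nodes.

For Step 1 and $X\subseteq H$, let $e(X)$ be the earliest time by which one machine can complete $X$ subject to (5), or $\infty$ if it cannot. Then $e(\emptyset)=0$. For $X\ne\emptyset$, $e(X)$ is the minimum of $\max\{e(X\setminus\{j\}),r_j\}+p_j$ over those $j\in X$ with $e(X\setminus\{j\})\le r_j+a_j\delta_j$. A second dynamic program over subsets partitions $H$ into $m$ parts minimizing the largest value of $e$, using $O(m3^h)$ operations. Steps 2 and 3 take polynomial time by Lemmas 1 and 2. $\square$

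**Lemma 6.** *At every node that is not discarded, Step 3 finds a solution of cost at most $\frac43(T+\hat f(x))$.*

**Proof.** Choose $\theta$ uniformly from $(1/4,1]$ and put $A=A_\theta(x)$. Since $f\ge0$,
$$\mathbb E[f(A)]=\frac43\int_{1/4}^1f(A_\theta(x))\,d\theta\le\frac43\hat f(x).\tag{10}$$

Let $\Delta=\sum_{j\in S\cap A}p_j(1-x_j)$ be the work added by rounding up. For every $t$,
$$\sum_{j\in S\cap A}w_j(r_j,t)\le\sum_{j\in S}w_j(r_j,t)x_j+\Delta .$$
By (7), condition (2) holds with $\Lambda=T+v/(6m)+\Delta/m$. Apply Lemma 2 with $p=v/(12m)$, which is allowed by (4). Using (6), the makespan is at most
$$\max\{C(\sigma)+p,\ \Lambda+2p\}\le T+\frac v{3m}+\frac\Delta m.\tag{11}$$

Job $j$ belongs to $A$ with probability $\max\{0,4x_j-1\}/3$. Also,
$$x_j-(1-x_j)(4x_j-1)=(2x_j-1)^2\ge0 .$$
Together with (8), this gives
$$\mathbb E[\Delta]\le\frac13\sum_{j\in S}p_jx_j\le\frac{mT-v}3 .$$
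The terms in $v$ cancel in (11), so the expected makespan is at most $4T/3$. By (10), some value of $\theta$ attains the stated bound. $\square$

It remains to find a node at which the value of (P) is at most $Z^*$. Let $H^*$ consist of the first $h$ jobs of $A^*$ with positive processing times, or all such jobs if there are fewer than $h$. Put $V=p(H^*)$. The *correct guess* is defined as follows.

- If $|H^*|=h$, then $\ell$ is the largest index in $H^*$. Otherwise, $\ell$ is the number of jobs of $J$ with positive processing time.
- The value $r$ is $\max_{j\in A^*}r_j$.
- If $H^*=\emptyset$, then $v=0$. Otherwise, $v=\bar p\lfloor V/\bar p\rfloor$, where $\bar p=\max_{j\in H^*}p_j$.

Then $A^*\setminus S=H^*$ and $v\le V\le2v$. Every short job has $p_j\le V/h$, so (4) holds. Moreover,
$$\sum_{j\in H^*}\delta_j\le\frac{V+v}{18}\le\frac v6.\tag{12}$$

**Lemma 7.** *For the correct guess, there are labels $a_j^*\in\{0,\dots,864\}$, $j\in H^*$, with the following property. Any node with $H\subseteq H^*$ and $a_j=a_j^*$ for $j\in H$ is not discarded, and at this node $(x,T)=(\mathbf 1_{A^*},C^*)$ satisfies (6)–(8).*

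**Proof.** Among the plans for $H^*$ in which each $j$ starts no later than $s_j^*$, choose one, $\sigma^\circ$, that minimizes the sum of the start times. Fix $j\in H^*$. On no machine does $[r_j,\sigma_j^\circ)$ contain an idle interval of length $p_j$, since otherwise $j$ could be moved there. In total, the machines have at most $h+m$ maximal idle intervals within $[r_j,\sigma^\circ_j)$. Hence $m(\sigma_j^\circ-r_j)\le V+(h+m)p_j$, and
$$\sigma_j^\circ-r_j\le\frac{2v}m+25p_j\le48\Big(p_j+\frac vh\Big)=864\,\delta_j .$$
Put $a_j^*=\lceil(\sigma_j^\circ-r_j)/\delta_j\rceil$.

At a node as in the statement, the restriction of $\sigma^\circ$ to $H$ satisfies (5). Thus $\sigma$ exists and $C(\sigma)\le C^*$, which is (6).

Next, (5) gives $\sigma_j\le\sigma_j^\circ+\delta_j\le s_j^*+\delta_j$ for $j\in H$. By (12),
$$\sum_{j\in H}w_j(\sigma_j,t)\le\sum_{j\in H}w_j(s_j^*,t)+\frac v6 .$$
Also $w_j(r_j,t)\le w_j(s_j^*,t)$ for $j\in S\cap A^*$, and $r\le C^*$. So (7) follows from (1).

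Finally, $v+p(S\cap A^*)\le p(A^*)\le mC^*$, which is (8). $\square$

**Theorem 1.** *Algorithm 1 is a deterministic $4/3$-approximation algorithm for $P|r_j,reject|C_{\max}+\pi(R)$ with running time $2^{O(m)}\,\mathrm{poly}$. In particular, it runs in polynomial time when $m=O(\log n)$.*

**Proof.** Consider the tree of the correct guess, and call a node *good* if it is as in Lemma 7. The root is good. Choose a good node of this tree with $|H|$ maximum, and let $\zeta$ be the value of (P) there. By Lemmas 5 and 6, it suffices to show that $\zeta\le Z^*$.

Suppose that $\zeta>Z^*$. The point $(\mathbf 1_{A^*},C^*)$ satisfies all constraints except possibly (9). Lagrangian duality therefore gives
$$\zeta\le Z^*+\sum_{j\in U}y_j\Big(\mathbf 1_{A^*}(j)-\frac14\Big),$$
and so the sum is positive.

Let $U_k$ consist of the first $k$ jobs in the order of Step 4. Let $y_{(k)}$ be the multiplier of the $k$-th job, with $y_{(|U|+1)}=0$. Summation by parts yields
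$$\sum_{k=1}^{|U|}\big(y_{(k)}-y_{(k+1)}\big)\Big(|U_k\cap A^*|-\frac k4\Big)>0 .$$
The first factors are nonnegative. Hence, for some $k$, the set $G=U_k\cap A^*$ satisfies $k<4|G|$.

Since $U\cap A^*=H^*\setminus H$, the set $G$ is a nonempty subset of $H^*\setminus H$. Step 4 therefore creates the child $H\cup G$ with the labels $a_j^*$. This child is good, contradicting the maximality of $|H|$. $\square$

### 3.2. An Algorithm for Any Number of Machines

Lemma 3 already gives a ratio below 2 unless $\pi^*$ is small compared with $C^*$. In that case we can afford a larger penalty in exchange for a shorter schedule.

**Algorithm 2.** The input includes an integer $1\le L\le m$. For every $u\in\{r_j+p_j:j\in J\}$ and every $p\in\{0,p_1,\dots,p_n\}$, do the following.

1. Put $X=\{j:p_j>p\}$. Minimize $\frac98T+9\hat f(x)$ over $T$ and $x\in[0,1]^J$, subject to $x_j=0$ whenever $r_j+p_j>u$, and
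$$\sum_{j\in X}x_j\le m,\qquad mt+\sum_{j\in J}w_j(r_j,t)x_j\le mT\quad(0\le t\le u).\tag{13}$$
2. Let $A'$ minimize $f$ among the sets $A_\theta(x)$ with $\theta\in[8/9,1]$.
3. Apply Lemma 4 to $Y=A'\cap X$, obtaining $R$. Put $A=A'\setminus R$.
4. Plan each job of $H=A\cap X$ on its own machine, starting at its release time. Add $B=A\setminus X$ by Lemma 2, and reject $J\setminus A$.

Return the cheapest among these solutions and the solution of Lemma 3.

As in (7), only $O(n)$ values of $t$ are needed in (13). Since $\mathbf 1_{A'}\le\frac98x$, we have $|Y|\le2m$. Thus Step 3 is valid, and it ensures $|H|\le m$. The running time is $2^{O(L)}\,\mathrm{poly}$.

**Theorem 2.** *For every integer $1\le L\le m$, Algorithm 2 is a deterministic $\big(2-\frac1{144}\sqrt{L/m}\big)$-approximation algorithm for $P|r_j,reject|C_{\max}+\pi(R)$ with running time $2^{O(L)}\,\mathrm{poly}$.*

**Proof.** Put $\gamma=\sqrt{m/L}$. Consider the iteration in which $u=\max_{j\in A^*}(r_j+p_j)$ and $p$ is the $(m+1)$-th largest processing time in $A^*$, with $p=0$ if $|A^*|\le m$. Then $u\le C^*$ and $|A^*\cap X|\le m$. Also $p\le C^*/2$, because two of any $m+1$ accepted jobs share a machine.

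By (1), the point $(\mathbf 1_{A^*},C^*)$ is feasible in Step 1. Hence
$$\frac98T+9\hat f(x)\le\frac98C^*+9\pi^*.\tag{14}$$

Averaging over $\theta\in[8/9,1]$ gives $f(A')\le9\hat f(x)$. The set $R^\circ=J\setminus A^*$ satisfies $|Y\setminus R^\circ|\le m$. By Lemma 4 and subadditivity,
$$f(A)\le f(A')+\pi(R)\le9\hat f(x)+9\gamma\pi^*.\tag{15}$$

Since $\mathbf 1_A\le\frac98x$, condition (2) holds with $\Lambda=\frac98T$. Each $q\in B$ therefore completes by
$$\frac98T+\frac{r_q}2+p_q\le\frac98T+\frac{u+p}2\le\frac98T+\frac34C^*.$$
Each job of $H$ completes by $u+p$. Constraint (13) at $t=u$ gives $T\ge u$, so this is also at most $\frac98T+\frac34C^*$. Combining the makespan bound with (14) and (15), the cost of this iteration is at most $\frac{15}8C^*+18\gamma\pi^*$.

Put $\lambda=1/(18\gamma)$. By Lemma 3, the returned solution costs at most
$$\lambda\Big(\frac{15}8C^*+18\gamma\pi^*\Big)+(1-\lambda)(2C^*+\pi^*)=\Big(2-\frac\lambda8\Big)C^*+(2-\lambda)\pi^*\le\Big(2-\frac1{144\gamma}\Big)Z^*.\qquad\square$$

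Taking $L=\min\{m,\lceil\log_2(n+1)\rceil\}$ gives a polynomial-time algorithm. Using Algorithm 1 for $m\le144^2$ and Algorithm 2 otherwise gives, in polynomial time, a ratio strictly below $2-1/m$ for every $m\ge2$.

### 3.3. Tightness of the Ratios

The ratio of a randomized algorithm refers to its expected cost. We adapt the hidden-set construction of [11].

An instance consists of a set $E$ of $N$ jobs, a special job $j_0$, and padding jobs. The padding jobs have $r_j=p_j=0$ and do not affect the penalty. Fix an integer $1\le a\le N$ and a rational $b\ge0$. For $D\subseteq E$ with $|D|=a$, define
$$\pi_0(R)=2\cdot\mathbf 1_R(j_0)+\frac1a\min\{a,|R\cap E|\},$$
$$\pi_D(R)=2\cdot\mathbf 1_R(j_0)+\frac1a\min\big\{a,\ |R\cap(E\setminus D)|+\min\{b,|R\cap D|\}\big\}.$$
Both functions vanish at $\emptyset$. They are monotone and submodular, since truncation at a constant preserves monotone submodularity. Choose $D$ uniformly at random, and let $\eta=\Pr[|K\cap D|>b]$ for a fixed $a$-subset $K$ of $E$.

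**Lemma 8.** *Suppose that every solution costs at least 2 under $\pi_0$, and that for every $D$ the jobs outside $D$ can be completed by time 1. Then every algorithm that makes at most $Q$ queries has ratio at least $2(1-(Q+1)\eta)/(1+b/a)$.*

**Proof.** Fix $R$, and choose an $a$-subset $K$ of $E$ that either contains or is contained in $R\cap E$. If $|K\cap D|\le b$, then $\pi_D(R)=\pi_0(R)$. Indeed, if $R\cap E\subseteq K$, the inner truncation has no effect. If $K\subseteq R\cap E$, both outer minima equal $a$. So the two values differ with probability at most $\eta$.

Fix the random bits of the algorithm and run it on $\pi_0$. With probability at least $1-(Q+1)\eta$ over $D$, the two penalties agree on all its queries and on its rejected set. In that event, the algorithm returns the same solution on $\pi_D$ and pays at least 2.

Averaging over the random bits, there is a set $D$ for which the expected cost is at least $2(1-(Q+1)\eta)$. Rejecting $D$ costs at most $1+b/a$. $\square$

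**Theorem 3.** *The following bounds hold for randomized algorithms on instances with $n$ jobs, $m$ machines and monotone submodular penalties.*

*(i) Let $n\ge2m+1$, and let $\varepsilon\in(0,1/2)$ be rational. An algorithm that makes at most $\varepsilon e^{\varepsilon^2n/3}-1$ queries has ratio at least $4/3-3\varepsilon$.*

*(ii) Let $n\ge2m$, and let $L$ be an integer with $\max\{1,\log_2m\}\le L\le m$. An algorithm that makes at most $2^L$ queries has ratio at least $2-46\sqrt{L/m}$, even if all release times are zero.*

**Proof.** (i) Take $a=m\lfloor(n-1)/(2m)\rfloor\ge n/6$, $N=2a$ and $b=(1/2+\varepsilon)a$. The jobs of $E$ have release time 0 and processing time $m/a$. The special job has release time 1 and processing time 0. Since $m$ divides $a$, the jobs outside $D$ can be completed by time 1.

Consider a solution under $\pi_0$ that rejects $k$ jobs of $E$. If it rejects $j_0$, it pays at least 2. Otherwise, it pays at least
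$$\max\{1,2-k/a\}+\min\{1,k/a\}=2 .$$

Hoeffding's inequality for sampling without replacement [15] gives $\eta\le e^{-2\varepsilon^2a}\le e^{-\varepsilon^2n/3}$. By Lemma 8, the ratio is at least $2(1-\varepsilon)/(3/2+\varepsilon)\ge4/3-3\varepsilon$.

(ii) Put $\mu=\sqrt{L/m}$. Take $a=\lceil\sqrt{mL}\rceil\le m$, $N=m-1+a$ and $b=22L$. The jobs of $E\cup\{j_0\}$ have release time 0 and processing time 1. Rejecting $D$ leaves $m$ unit jobs, which can be completed by time 1.

Under $\pi_0$, rejecting $j_0$ costs at least 2. If $j_0$ is accepted and at least $a$ jobs of $E$ are rejected, then the makespan and the penalty are each at least 1. If $j_0$ is accepted and fewer than $a$ jobs of $E$ are rejected, then the makespan is at least 2.

Since $N\ge m$ and $a^2\le4mL$, a union bound over the $b$-subsets of $K$ gives
$$\eta\le\binom ab\Big(\frac aN\Big)^b\le\Big(\frac{ea^2}{Nb}\Big)^b\le\Big(\frac{4e}{22}\Big)^{22L}\le2^{-22L}.$$
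Thus $(2^L+1)\eta\le2^{-20L}\le1/m\le\mu$. Also $b/a\le22\mu$. By Lemma 8, the ratio is at least $2(1-\mu)/(1+22\mu)\ge2-46\mu$. $\square$

Part (i) shows that the ratio in Theorem 1 is optimal for $m=O(\log n)$. Part (ii) with $n=2m$ shows that the factor $2^{O(m)}$ in its running time cannot be replaced by $2^{o(m)}$, even for a weaker constant ratio below 2.

For an algorithm with $n^c$ queries, where $c\ge1$ and $n\ge2m$, take $L=\lceil c\log_2n\rceil$ in part (ii) whenever this is at most $m$. It follows that the algorithm improves on 2 by at most $O(\min\{1,\sqrt{c(\log n)/m}\})$, which matches Theorem 2.

## 4. Conclusions

We have determined the approximability of $P|r_j,reject|C_{\max}+\pi(R)$ in the value oracle model. For $m=O(\log n)$, including the single-machine case, the best polynomial-time ratio is $4/3$. For all $n\ge2m$, it is $2-\Theta(\min\{1,\sqrt{(\log n)/m}\})$, where the constants may depend on the degree of the polynomial.

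It would be interesting to attain $4/3$ by a combinatorial algorithm with a practical running time. Another question is the exact ratio achievable with $2^{\alpha m}$ times polynomially many queries, as a function of $\alpha$. Finally, our lower bounds rely on oracle access, so better ratios may be possible for explicitly given classes of submodular penalties.
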